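# Simultaneous System Identification and Model Predictive Control with Convex Parameterizations: Tight Dynamic Regret Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible dynamic regret for controlling a system whose unknown part is convex, but not necessarily linear, in $M$ parameters. Zhou and Tzoumas bound the regret of model predictive control (MPC) with online identification by $O(T^{3/4})$ for random Fourier features, and suggest that any model convex in its parameters can be used instead. We show how far this extension can go. We assume their bounds on the cost and value functions, a model that is Lipschitz in its parameters, and a uniformly Lipschitz value function. Without noise and for $M\ge4$, the minimax regret is $\Theta(T^{1-2/(M-1)})$. Hence $O(T^{3/4})$ is attainable over this class if and only if $M\le 9$. With adaptive noise of a fixed, known, positive total energy and $M\ge3$, the rate is $\Theta(T^{1-2/(M+3)})$. The lower bounds hold for all randomized causal controllers, on a scalar system with $M$ inputs whose model is smooth and strongly convex in the parameters. The upper bounds are attained by certainty-equivalent MPC with deterministic estimators, which are not computationally efficient. We also give the rates for quadratic costs and for smooth nonconvex models. In the worst case, convexity is worth exactly one parameter more than smoothness.

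## I. Introduction

Robots that learn their disturbances during operation need models that are expressive and can be fitted from closed-loop data. Zhou and Tzoumas [1] fit a linear combination of random Fourier features by online gradient descent (OGD) and plan with the current fit. They bound the resulting dynamic regret by $O(T^{3/4})$.

Remark 4 of [1] suggests that the features can be replaced by any model that is convex in its parameters, subject to Lipschitz, boundedness and exact-representation conditions. The examples listed there are linear in the parameters. For other convex models the squared prediction error need not be convex, so the analysis of OGD does not apply. This leaves open whether another estimator, or another type of controller, can recover the guarantee.

In this paper, we answer this question by finding the minimax rate.

**Contributions.** Let $M$ be the number of parameters. Let $q=1$ for Lipschitz costs and $q=2$ for quadratic costs, as made precise in Assumption 3. We prove the following rates.

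| Model | No noise | Fixed noise energy $E>0$ |
|---|---|---|
| Convex in the parameters | $\Theta(T^{1-2q/(M-1)})$, for $M>2q+1$ | $\Theta(T^{1-2q/(M+3)})$, for $M\ge 2q+1$ |
| Lipschitz gradient in the parameters | $\Theta(T^{1-2q/M})$, for $M>2q$ | $\Theta(T^{1-2q/(M+4)})$, for $M\ge 2q$ |

*Lower bound.* We hide the zero-cost input near an unknown point of a sphere, adapting a construction from nonlinear bandits [8], [9]. The model remains strongly convex in the parameters (Theorem 1).

*Description of the algorithm.* The main work is to show that no convex model is harder than this one (Theorems 2 and 3). MPC commits to a model before it acts, and its input then determines where the model is tested. We therefore select a model that any test either nearly confirms or refutes together with many other candidates. Such a model exists because candidates that can be refuted one at a time must be in convex position with a margin, and there can be only a few of those.

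*Technical assumptions.* We use the cost and value bounds of [1] and a Lipschitz constant for the value function that is uniform over states. The algorithm knows $T$ and the noise budget. The lower bounds use a disturbance that depends on an $M$-dimensional input, and noise that may react to the inputs.

## II. Simultaneous Identification and Control with a Convex Parameterization

**Control-Affine Dynamics.** Consider
$$x_{t+1}=f(x_t)+g(x_t)u_t+h(z_t;\alpha^\star)+w_t,\qquad t=1,\dots,T,\tag{1}$$
where $T\ge2$, $x_t\in\mathbb R^{d_x}$, $u_t$ lies in a compact set $\mathcal U$, and $z_t$ is a subvector of $(x_t,u_t)$. The functions $f,g,h$ and the costs $c_t$ are known and locally Lipschitz. The unknown parameter $\alpha^\star$ lies in a known compact convex subset $\mathcal D$ of the Euclidean unit ball $\mathbb B^M$. The noise $w_t$ may depend on $\alpha^\star$ and on the trajectory up to and including $u_t$. It satisfies $\sum_t\|w_t\|^2\le E$ for a known $E\in[0,T]$.

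**Assumption 1 (Convex Parameterization).** *For each $z$, each coordinate of $h(z;\cdot)$ is convex and $1$-Lipschitz on $\mathcal D$.*

A convex Lipschitz function on $\mathcal D$ extends to a convex function on $\mathbb R^M$ with the same Lipschitz constant. We use such extensions without further mention.

**Model Predictive Control.** For $a\in\mathcal D$, let $V_t(x;a)$ be the minimum of $\sum_{k=t}^{t+N-1}c_k(x_k,u_k)$ over inputs in $\mathcal U$, where $x_t=x$ and the states follow (1) with parameter $a$ and no noise. MPC with model $a$ applies the first input of a minimizer.

**Assumption 2 (Cost and Value Bounds [1], [2]).** *There are $\underline\lambda,\overline\lambda>0$ and a continuous, radially unbounded $\sigma\ge0$ such that $c_t(x,u)\ge\underline\lambda\sigma(x)$ and $V_t(x;a)\le\overline\lambda\sigma(x)$ for all $t,x,u$ and $a\in\mathcal D$. Also $N>\gamma^2+1$, where $\gamma=\overline\lambda/\underline\lambda$.*

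**Assumption 3 (Lipschitzness).** *For a given $q\in\{1,2\}$, the function $V_t(\cdot\,;a)^{1/q}$ is $L$-Lipschitz for all $t$ and $a\in\mathcal D$.*

Assumption 3 holds if the dynamics and $c_t^{1/q}$ are uniformly Lipschitz in $x$. For $q=1$ it is a uniform version, in the state, of [1, Lemma 3].

**Definition 1 (Dynamic Regret).** *$\mathrm{Regret}_T^D$ is $\sum_{t\le T}c_t(x_t,u_t)$ minus the least total cost of any input sequence applied to (1) with the same $x_1$, $\alpha^\star$ and noise sequence.*

As in [1], $h$ is evaluated along the comparator's own trajectory.

**Problem 1.** *Find the smallest worst-case expected regret of a causal controller that observes the states, over the systems satisfying Assumptions 1–3 with given constants.*

We write $m=M-1$ and $p=m/2$. The constants $c,C>0$ may change between occurrences. In statements about estimation they depend only on $M$. In regret upper bounds they may also depend on $d_x,N,L,\underline\lambda,\overline\lambda$ and $\sigma(x_1)$.

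## III. Algorithm

The algorithm has a control module and an estimation module. We give one estimator for noisy data and a sharper one for exact data.

### A. MPC with a Dwell Time

Our estimates can jump across $\mathcal D$, so each is held for several steps, as in supervisory control [3]. Define
$$\rho=1-\frac1\gamma\Big(1-\frac{\gamma^2}{N-1}\Big)\in(0,1),$$
and let $\tau$ be the least integer with $\gamma\rho^\tau\le1/4$.

> **Algorithm 1.** Split time into blocks of $\tau$ steps, the last possibly shorter. In block $b$:
> 1. Obtain $a_b\in\mathcal D$ from the estimator.
> 2. Run MPC with model $a_b$, and record $y_t=x_{t+1}-f(x_t)-g(x_t)u_t$.
> 3. Find a step $t$ of the block and a coordinate $i$ that maximize $|h_i(z_t;a_b)-y_{t,i}|$.
> 4. Give the estimator the *residual function* $F_b=h_i(z_t;\cdot)-y_{t,i}$.

Each $F_b$ is convex and $1$-Lipschitz, and $\sum_bF_b(\alpha^\star)^2\le E$. The estimators use nothing else about $F_b$, which may depend on $a_b$ arbitrarily.

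### B. Weighted Elimination for Noisy Data

**Lemma 1 (Selection).** *Let $M\ge3$ and $\delta>0$, and let $\mu$ be a probability measure with finite support in $\mathbb B^M$. Some point $a$ of the support satisfies, for every convex $1$-Lipschitz $F$,*
$$\min\{|F(a)|,1\}\le4(M+1)\delta+C\,\mu\{|F|>\delta\}^{1/p}.$$

Set $\delta=\max\{1/T,(E/T)^{1/(p+2)}\}$. Take a $\delta$-net in $\mathcal D$ with at most $(3/\delta)^M$ points, and give each point weight one. In block $b$, let $\mu_b$ be the normalized weights, and choose $a_b$ by Lemma 1 with tolerance $2\delta$. After receiving $F_b$, halve the weight of each point where $|F_b|>2\delta$.

### C. Surface Elimination for Exact Data

Here $E=0$ and $p>q$. This estimator avoids the logarithm that the net introduces.

**Stage 1: reaching a convex surface.** Start from $P=\mathcal D$ and choose the Steiner point of $P$. If $F_b\ge0$ on $P$, replace $P$ by $P\cap\{F_b\le0\}$ and repeat. Otherwise, set $Y=\mathcal D\cap\{F_b=0\}$ and end the stage. Note that $\alpha^\star\in Y$.

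No $y\in Y$ minimizes this last residual. So it has a subgradient $v_y\ne0$ at $y$, and $\langle v_y,y'-y\rangle\le0$ for all $y'\in Y$. Split $Y$ into $2M$ pieces according to the index and sign of a largest entry of $v_y$ in absolute value.

For a given piece, permute and reflect the coordinates so that this entry is last and negative. The supporting hyperplanes are then graphs of affine functions on $\mathbb R^m$. Their supremum $\psi$ is convex and $\sqrt M$-Lipschitz, and the piece lies on its graph. We identify the piece with its projection $X\subset[-1,1]^m$.

Call $F:\mathbb R^m\to\mathbb R$ *admissible* if $|F|\le2$ on $X$ and $F=G-\psi$ with $G$ convex and $3M$-Lipschitz. Every later residual gives an admissible function $x\mapsto F_b(x,\psi(x))$, because $(x,s)\mapsto F_b(x,s)+s$ is convex and nondecreasing in $s$.

**Stage 2: searching the pieces.** Set $\varepsilon=T^{-1/p}$ and $s_0=\sqrt\varepsilon$. All grids consist of half-open cubes and are anchored at the origin. The *coarse* cubes have side $s_0$, and $n_0\asymp s_0^{-m}$ of them meet $[-1,1]^m$. Treat the pieces one after another. While the current $X$ is nonempty, do the following in each block.

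1. Let $n$ coarse cubes meet $X$. Choose $\theta=2^{-\ell}$, with $\ell\ge0$ an integer, so that $\theta n_0/2<n\le\theta n_0$.
2. Divide each coarse cube into *fine* cubes of side $\theta^2s_0/J$, where $J$ is the integer in Lemma 2. Pick a *representative* point of $X$ in each fine cube that meets $X$.
3. Let $\mu$ give mass $1/n$ to each of the $n$ coarse cubes, shared equally among its representatives.
4. Choose the representative given by Lemma 2. After receiving the residual $F$, replace $X$ by $X\cap\{F=0\}$.

Let $\varphi(F)$ be the mass of the representatives whose fine cubes do not meet $X\cap\{F=0\}$.

**Lemma 2 (Selection on a Surface).** *Let $\kappa=(p-q)/(2pM)$. There is an integer $J$, depending only on $M$, such that some representative $a$ satisfies, for every admissible $F$,*
$$|F(a)|^q\le\varepsilon^q+C\,\theta^\kappa\,\varepsilon^{q-p}\,\varphi(F).$$

## IV. Regret Guarantees

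**Theorem 1 (Lower Bound).** *Let $M\ge3$ and $q\in\{1,2\}$.*

*(i) For each $T\ge2$ and $E\in[0,T]$, there is a scalar system with $M$ inputs that satisfies Assumptions 1–3 with $\underline\lambda=\overline\lambda=L=1$, $x_1=0$ and any $N\ge3$, and has the following property. For every randomized causal controller, some $\alpha^\star$ and some permitted noise give*
$$\mathbb E\,\mathrm{Regret}^D_T\ \ge\ \frac{T}{8\cdot512^q}\max\Big\{T^{-\frac{2q}{M-1}},\ (E/T)^{\frac{2q}{M+3}}\Big\}.$$
*The model is strongly convex in the parameters and has a $1$-Lipschitz gradient in them.*

*(ii) For each $0<\beta<1-2q/(M-1)$, there is one noise-free system with two states and $M$ inputs, satisfying Assumptions 1–3, and one initial state, with the following property. For every sequence of controllers, one for each horizon, some fixed $\alpha^\star$ gives $\limsup_T T^{-\beta}\,\mathbb E\,\mathrm{Regret}_T^D>0$.*

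**Theorem 2 (Exact Data).** *Suppose Assumptions 1–3 hold, $E=0$ and $M>2q+1$. Algorithm 1 with surface elimination achieves*
$$\mathrm{Regret}_T^D\le C\,T^{1-\frac{2q}{M-1}}.$$

**Theorem 3 (Noisy Data).** *Suppose Assumptions 1–3 hold and $M\ge2q+1$. Algorithm 1 with weighted elimination achieves*
$$\mathrm{Regret}_T^D\le C\,T\Big[\Big(\frac{\log T}{T}\Big)^{\frac{2q}{M-1}}+\Big(\frac ET\Big)^{\frac{2q}{M+3}}\Big].$$

Theorem 2 matches Theorem 1 up to a constant. So does Theorem 3 when $E\ge T^{-4/m}(\log T)^{1+4/m}$, which holds for large $T$ if $E>0$ is fixed. For smaller $E$, Theorem 3 is tight up to a factor $(\log T)^{2q/m}$.

For $M\le2q+1$ and $E=0$, adding unused parameters and applying Theorem 3 gives regret $O(\log T)$. Together with Theorems 1 and 2, this proves the next statement.

**Corollary 1 (Reach of the $T^{3/4}$ Guarantee).** *Without noise, regret $O(T^{3/4})$ is attainable on all systems satisfying Assumptions 1–3 if and only if $M\le8q+1$. This remains true if the hidden constant may depend on the system and on $\alpha^\star$.*

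**Corollary 2 (Smooth Models).** *In Assumption 1, replace convexity by the requirement that each coordinate of $h(z;\cdot)$ has a $1$-Lipschitz gradient on $\mathcal D$. Then the bounds of Theorems 1–3 hold with $M+1$ in place of $M$, both in the exponents and in the conditions on $M$. The hard models are now nonconvex, and the estimators are modified as in Appendix D.*

**Remark 1 (OGD Can Fail with One Parameter).** Take $x_{t+1}=u_t+\alpha^2/2$, cost $|x|$, $\mathcal U=[-1,1]$, $\mathcal D=[-1/2,1]$ and $\alpha^\star=1$. The squared error $(1-\hat\alpha^2)^2/4$ has positive derivative on $[-1/2,0)$. Projected OGD started in this interval stays there for all nonnegative step sizes. MPC then gives $x_t\ge3/8$ for $t\ge2$, so the regret is linear.

**Remark 2 (Scope).** The hard models of Theorem 1 meet all three conditions of [1, Remark 4]. Our results do not contradict [1, Theorem 1] for models linear in the parameters, nor a version of that remark that asks for a convex estimation loss.

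## V. Related Work

*Adaptive control with nonlinear parameterizations.* It has long been known that gradient laws are inadequate for convex or concave parameterizations. Min-max estimators were introduced for this reason, with stability and asymptotic guarantees [4], [5]. Ho et al. [6] chase consistent models, using nested convex body chasing when the consistent sets are convex. For general compact parameter sets they bound mistakes by a packing number. In our setting a packing count allows order $\varepsilon^{-M}$ errors larger than $\varepsilon$, whereas our rates correspond to $\varepsilon^{-(M-1)/2}$.

*Regret in adaptive control.* The finite-time bounds of [1] and [7] concern models linear in the unknown parameters. We are not aware of an earlier minimax rate for convex parameterizations.

*Bandits and online regression.* Dong et al. [8] and Li et al. [9] use spherical caps to prove lower bounds, exponential in the dimension, for ReLU classes. The idea behind the noise-free part of Theorem 1 is theirs. Our upper bounds show that it gives the worst case among all convex parameterizations. Lipschitz parametric classes have bounded cumulative error in realizable online regression when the predictor is unrestricted [10]. Theorem 1 shows that this does not carry over to control.

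*Proper learning and convex geometry.* Choosing a hypothesis whose refutation removes many others goes back to equivalence-query learning [11]. For binary classes it yields mistake bounds in which a Helly-type number multiplies the Littlestone dimension [12]. Lemma 1 is a real-valued statement of this type that holds at all scales at once, and we combine it with weighted majority [13]. Lemma 2 removes the logarithm that such product bounds leave. The exponent $(M-1)/2$ is that of Dudley's polytope approximation theorem [14], whose device of moving points along their normals we use. Stage 1 uses the Steiner point argument of [15].

## VI. Conclusion

Under Assumptions 1–3 and without noise, convex parameterizations with $M>2q+1$ parameters have minimax dynamic regret $\Theta(T^{1-2q/(M-1)})$. Sublinear regret therefore remains possible, but the exponent $3/4$ is attainable only up to nine parameters for Lipschitz costs and seventeen for quadratic costs. We have not determined whether the $O(\log T)$ bound for $M\le2q+1$ can be made constant. We also leave open efficient estimators and the rate under noise that does not react to the inputs.

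## Appendix

### A. Proof of Theorem 1

Let $\mathcal U=\mathcal D=\mathbb B^M$, $f=g=0$, $z=u$ and $c_t=\sigma=|x|^q$. Define
$$h(u;\alpha)=\frac{\|\alpha\|^2-\|u\|^2}{4}+b_r(\alpha-u),\qquad 
b_r(v)=\frac1{32}\begin{cases}2\|v\|^2-\|v\|^4/r^2,&\|v\|<|r|,\\ r^2,&\text{otherwise.}\end{cases}$$
For $\|v\|<|r|$, the gradient of $b_r$ is $\frac18(1-\|v\|^2/r^2)v$ and its Hessian has eigenvalues in $[-1/4,1/8]$. Elsewhere the gradient is zero. Hence $h(u;\cdot)$ is $C^1$, is $\frac14$-strongly convex and $1$-Lipschitz on $\mathcal D$, and has a $1$-Lipschitz gradient. Since $h(a;a)=0$, we have $V_t(x;a)=|x|^q$. Assumptions 1–3 follow.

Draw $\alpha^\star$ uniformly from the unit sphere. For every $u$,
$$\mathbb P(\|\alpha^\star-u\|<r)\le r^m.\tag{2}$$
Indeed, the cap in question lies on the boundary of the convex set $\mathbb B^M\cap B(u,r)$, whose surface area is at most that of $B(u,r)$.

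*(i)* Set
$$r=\tfrac14\max\{T^{-1/m},(E/T)^{1/(m+4)}\},\qquad \varepsilon=r^2/32,\qquad k=\lfloor2Tr^m\rfloor\le T/8 .$$
If the first term attains the maximum, then $k=0$. Otherwise $k\varepsilon^2\le Tr^{m+4}\le E$. So $k\varepsilon^2\le E$ in both cases.

Call step $t$ a *hit* if $\|u_t-\alpha^\star\|<r$. Let $w_t=\varepsilon-b_r(\alpha^\star-u_t)\in[0,\varepsilon]$ at the first $k$ hits, and $w_t=0$ at all other steps. This noise is permitted. The constant input $\alpha^\star$ has cost at most $k\varepsilon^q$ under the resulting noise sequence.

Consider a virtual run in which the controller is given the states $x_{t+1}=(1-\|u_t\|^2)/4+\varepsilon$. Its inputs are independent of $\alpha^\star$. By (2) and Markov's inequality, it has at most $k$ hits with probability at least $1/2$. On that event, the real run with the same random seed equals the virtual run, by induction on $t$. Then $x_t\ge\varepsilon$ for $t\ge2$.

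The regret averaged over $\alpha^\star$ and the seed is therefore at least
$$\big((T-1)/2-T/8\big)\varepsilon^q\ge T\varepsilon^q/8.$$
Some $\alpha^\star$ achieves at least this average.

*(ii)* Let $\zeta=(1-\beta)/(2q)>1/m$. Choose $r_1\in(0,1)$ with $r_1^m\sum_{t\ge1} t^{-\zeta m}\le1/2$. Make $r$ a second state, included in $z$, with the Lipschitz dynamics
$$r_{t+1}=r_t\big(1+|r_t/r_1|^{1/\zeta}\big)^{-\zeta}.$$
Starting from $(0,r_1)$, we get $r_t=r_1t^{-\zeta}$. Use $c_t=\sigma=|x|^q+(|r|-1)_+^q$. From any state, $|r|<1$ after one step. So $V_t=\sigma$ and the assumptions hold. The comparator's cost is zero.

Define hits and the virtual run using $r_t$. By (2), for each $T$ there is no hit with probability at least $1/2$. In that case the regret is at least $(T-1)(r_T^2/32)^q$, which is of order $T^\beta$. Let $\pi_T(\alpha^\star)$ be the conditional probability of no hit. The reverse Fatou lemma gives $\mathbb E\limsup_T\pi_T\ge1/2$. Hence some $\alpha^\star$ has $\limsup_T\pi_T(\alpha^\star)\ge1/2$. ∎

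### B. Proof of Theorem 2

We use the following reduction, proved in Appendix E.

**Lemma 3.** *Under Assumptions 2 and 3, Algorithm 1 with any estimator satisfies $\mathrm{Regret}_T^D\le C\big(1+\sum_b|F_b(a_b)|^q\big)$.*

*Stage 1.* Let $\mathsf h_P$ be the support function of $P$, and let $v$ be uniform on the unit sphere. The Steiner point is $\mathrm{st}(P)=M\,\mathbb E[v\,\mathsf h_P(v)]$, and it belongs to $P$ [16]. For $P'\subset P$,
$$\|\mathrm{st}(P)-\mathrm{st}(P')\|\le M\big(\mathbb E\,\mathsf h_P-\mathbb E\,\mathsf h_{P'}\big).$$
These expectations lie in $[0,1]$, so the total movement is at most $M$. In each block before the last of the stage, $F_b(a_{b+1})=0$, and thus $|F_b(a_b)|\le\|a_b-a_{b+1}\|$. All errors are at most $2$. The stage therefore contributes at most $2(M+2)$ to the sum in Lemma 3.

*Stage 2.* Fix a piece and a value $\theta=2^{-\ell}$. Since $X$ only shrinks, the blocks with this value are consecutive. Let $n_Q$ count the fine cubes in the coarse cube $Q$ that meet $X$, and define
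$$\Psi=\sum_Q\sum_{i=1}^{n_Q}\frac1i .$$
At the first of these blocks, $\Psi\le C\theta n_0(\ell+1)$. A residual $F$ lowers $\Psi$ by at least $n\varphi(F)\ge\theta n_0\varphi(F)/2$. Hence the values $\varphi(F)$ in these blocks sum to at most $C(\ell+1)$.

The piece containing $\alpha^\star$ never becomes empty, so the estimator always has an output. Summing Lemma 2 over the blocks of all pieces bounds the contribution of this stage by
$$T\varepsilon^q+2M\cdot C\varepsilon^{q-p}\sum_{\ell\ge0}2^{-\kappa\ell}(\ell+1)\le C\,T^{1-q/p}.$$
Lemma 3 completes the proof. ∎

### C. Proof of Theorem 3

Let $\varphi_b=\mu_b\{|F_b|>2\delta\}$. Block $b$ multiplies the total weight by $1-\varphi_b/2$. A net point within $\delta$ of $\alpha^\star$ loses weight only if $|F_b(\alpha^\star)|>\delta$. This happens at most $E/\delta^2\le T\delta^p$ times. Comparing its final weight with the total weight gives
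$$\sum_b\varphi_b\le2M\log(3T)+2T\delta^p.$$
Since $|F_b(a_b)|\le2+|F_b(\alpha^\star)|$, we have
$$|F_b(a_b)|\le2\min\{|F_b(a_b)|,1\}+|F_b(\alpha^\star)|.$$
Also $\sum_b|F_b(\alpha^\star)|^q\le T(E/T)^{q/2}\le T\delta^q$. Because $q\le p$, Lemma 1 and Hölder's inequality give
$$\sum_b|F_b(a_b)|^q\le CT\delta^q+CT\Big(\frac1T\sum_b\varphi_b\Big)^{q/p}\le CT\Big[\delta^q+\Big(\frac{\log T}T\Big)^{q/p}\Big].$$
Substitute the value of $\delta$ and apply Lemma 3. ∎

### D. Proof of Corollary 2

For the lower bounds, use $h(u;\alpha)=b_r(\alpha-u)$ and draw $\alpha^\star$ uniformly from $\mathbb B^M$. Then (2) holds with $m=M$. Appendix A applies with virtual states $x_{t+1}=r^2/32$.

For the upper bounds, each $F_b+\|\cdot\|^2/2$ is convex and $2$-Lipschitz on $\mathcal D$. Let $G_b$ be its extension to $\mathbb R^M$.

With exact data, run Stage 2 directly on $X=\mathcal D$. Take $m=M$, and let $\psi$ be a convex $1$-Lipschitz extension of $\|\cdot\|^2/2$ from $\mathbb B^M$.

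With noisy data, lift $\alpha$ to $(\alpha/2,\|\alpha\|^2/4)\in\mathbb B^{M+1}$. The function $(a,s)\mapsto(G_b(2a)-2s)/5$ is convex and $1$-Lipschitz, and it equals $F_b(\alpha)/5$ at the lift of $\alpha$. Run weighted elimination on the lifted set. Appendix C applies because it does not use convexity of the parameter set. ∎

### E. Proof of Lemma 3

We first recall the argument of [2] and [1, Lemma 1]. Let $\hat x_{t+j}$ be the states of an optimal plan from $x_t$ under model $a$. By Assumption 2, some $j\in\{1,\dots,N-1\}$ has $\sigma(\hat x_{t+j})\le\gamma\sigma(x_t)/(N-1)$. Following the plan up to that state and replanning there gives
$$V_{t+1}(\hat x_{t+1};a)\le V_t(x_t;a)-\underline\lambda\sigma(x_t)+\overline\lambda\sigma(\hat x_{t+j})\le\rho V_t(x_t;a).$$

Write $e_b=|F_b(a_b)|$. Within block $b$ we have $\|x_{t+1}-\hat x_{t+1}\|\le\sqrt{d_x}\,e_b$. Let the block start at $t_b$, and put $\nu_b=\sigma(x_{t_b})^{1/q}$. Take $q$-th roots, apply Assumption 3 and iterate. For $j$ from $0$ up to the length of the block,
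$$V_{t_b+j}(x_{t_b+j};a_b)^{1/q}\le(\rho^j\overline\lambda)^{1/q}\nu_b+Ce_b.\tag{3}$$
At $j=\tau$, the bounds $V\ge\underline\lambda\sigma$ and $\gamma\rho^\tau\le1/4$ give $\nu_{b+1}\le\nu_b/2+Ce_b$. By Minkowski's inequality, $\sum_b\nu_b^q\le C(\sigma(x_1)+\sum_be_b^q)$.

Each stage cost is at most the current value, so (3) bounds the cost of block $b$ by $C(\nu_b^q+e_b^q)$. The comparator's cost is nonnegative, which completes the proof. ∎

### F. Proof of Lemma 1

We need three lemmas. The first is a weighted form of the standard deletion argument for independent sets [17].

**Lemma 4 (Thinning).** *Let $\mu$ give positive weights to a finite set $A$, and let $a\in B_a\subset A$ for each $a\in A$. There is $I\subset A$ such that $a'\notin B_a$ for all distinct $a,a'\in I$, and $\sum_{a\in I}\mu(B_a)\ge\mu(A)/4$.*

*Proof.* Mark each $a$ independently with probability $\pi_a=\mu(a)/(2\mu(B_a))$. Let $I$ consist of the marked points that lie in $B_{a'}$ for no other marked $a'$. Then
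$$\mathbb E\sum_{a\in I}\mu(B_a)\ge\sum_a\frac{\mu(a)}2\Big(1-\sum_{a':\,a\in B_{a'}}\pi_{a'}\Big)=\frac{\mu(A)}2-\frac12\sum_{a'}\pi_{a'}\mu(B_{a'})=\frac{\mu(A)}4.\qquad∎$$

For a function $\psi$, points $a_i$ and slopes $\xi_i$, define the *margins*
$$\Delta_{ij}=\psi(a_j)-\psi(a_i)-\langle\xi_i,a_j-a_i\rangle.$$
They satisfy $\Delta_{ij}+\Delta_{ji}=\langle\xi_i-\xi_j,a_i-a_j\rangle$.

**Lemma 5 (Margins).** *In dimension at most $M$, consider finitely many points $a_i$ and functions $F_i=G_i-\psi$, with each $G_i$ convex and $K$-Lipschitz. Suppose that $|F_i(a_j)|\le\delta$ for $i\ne j$, that the numbers $F_i(a_i)$ have a common sign, and that $|F_i(a_i)|\ge e_i\ge4(M+1)\delta$. Then there are slopes with $\|\xi_i\|\le K$ such that, for all $i\ne j$, we have $\Delta_{ij}\ge e_i/(2M+2)$ if the sign is positive, and $\Delta_{ij}\ge e_j/(2M+2)$ if it is negative.*

*Proof.* Assume there are at least two points. If $\xi_i\in\partial G_l(a_i)$, then convexity gives
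$$\Delta_{ij}\ge F_l(a_i)-F_l(a_j).\tag{4}$$
For the positive sign, take $l=i$, which gives $\Delta_{ij}\ge e_i-\delta$.

For the negative sign, fix $i$. Choose one subgradient of $G_l$ at $a_i$ for each $l\ne i$, and let $\Xi$ be their convex hull. For $j\ne i$, regard $\Delta_{ij}+2\delta$ as an affine function of $\xi_i$. By (4), it is nonnegative on $\Xi$, and it is at least $e_j$ at the subgradient with $l=j$.

A nonnegative affine function on a $d$-dimensional convex body is, at the centroid, at least $1/(d+1)$ times its maximum [16]. Take $\xi_i$ to be the centroid of $\Xi$ within its affine hull. Then, for all $j\ne i$ at once,
$$\Delta_{ij}\ge e_j/(M+1)-2\delta\ge e_j/(2M+2).\qquad∎$$

**Lemma 6 (Packing).**

*(i) Let $\psi=0$, $a_i\in\mathbb B^M$, $\|\xi_i\|\le1$ and $s_i\in(0,1]$. If $\Delta_{ij}>0$ and $\Delta_{ij}+\Delta_{ji}\ge s_i^2+s_j^2$ for $i\ne j$, then $\sum_is_i^{m}\le2\cdot4^M$.*

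*(ii) Let $a_i\in[-1,1]^m$, $\|\xi_i\|\le3M$ and $s\in(0,1]$. If $\Delta_{ij}\ge s^2$ for $i\ne j$, then there are at most $Cs^{-m}$ points.*

*(iii) Under the conditions of (ii), for each $\omega\ge1$, at most $Cs^{-m}/\omega$ points have another point within distance $s/\omega$.*

*Proof.* (i) We may assume there are at least two points, so each $\xi_i\ne0$. Rescaling the slopes to unit length does not decrease the margins. For $t,t'\in[1,2]$,
$$\|(a_i+t\xi_i)-(a_j+t'\xi_j)\|^2\ge2(t\Delta_{ij}+t'\Delta_{ji})\ge(s_i+s_j)^2.$$
So the open cylinders of radius $s_i$ around the segments $a_i+[1,2]\xi_i$ are disjoint. They have volumes $s_i^m\operatorname{vol}\mathbb B^m$ and lie in $4\mathbb B^M$. The claim follows from $\operatorname{vol}\mathbb B^M\le2\operatorname{vol}\mathbb B^m$.

(ii) The points $a_i+\xi_i$ lie in a bounded subset of $\mathbb R^m$. Their squared distances are at least $4(\Delta_{ij}+\Delta_{ji})\ge8s^2$.

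(iii) Suppose $\|a_i-a_l\|\le s/\omega$ with $l\ne i$, and put $d=\|\xi_i-\xi_l\|$. Then $2s^2\le\Delta_{il}+\Delta_{li}\le ds/\omega$, so $d\ge2\omega s$. Replace $\xi_i$ by $\xi_i+t(\xi_l-\xi_i)$, where $0\le t\le\omega s/(4d)\le1/8$. For each $j\ne i$, the margin becomes
$$(1-t)\Delta_{ij}+t(\Delta_{lj}-\Delta_{li})\ge\tfrac78s^2-\tfrac14s^2\ge\tfrac12s^2 .$$
Thus $a_i$ has a segment $\Xi_i$ of slopes, of length $\omega s/4$, whose margins are all at least $s^2/2$.

As in (ii), the segments $a_i+\Xi_i$ of different such points are at distance at least $2s$. Their open $s$-neighborhoods are disjoint, lie in a bounded set, and have volume at least $c\,\omega s^m$ each. ∎

*Proof of Lemma 1.* Suppose the claim fails with constant $C$. Then each $a$ in the support has a function $F_a$ with
$$e_a:=\min\{|F_a(a)|,1\}>4(M+1)\delta+C\mu(B_a)^{1/p},$$
where $B_a$ is the part of the support on which $|F_a|>\delta$. Lemma 4 gives a set $I$ with $\sum_{a\in I}e_a^p\ge C^p/4$ and $|F_a(a')|\le\delta$ for distinct $a,a'\in I$.

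Split $I$ by the sign of $F_a(a)$. Apply Lemma 5 with $\psi=0$ to each part, and then Lemma 6(i) with $s_a^2=e_a/(2M+2)$. This gives $\sum_{a\in I}e_a^p\le4^{M+1}(2M+2)^p$, a contradiction for large $C$. ∎

### G. Proof of Lemma 2

For integers $j\ge0$, put $s_j=2^js_0$ and $\delta_j=s_j^2/(4M+4)$. We consider only levels with $s_j^2<2$. Each coarse cube has mass at most $Cs_0^m/\theta$. Hence
$$\mu(Q)\le Cs^m/\theta\quad\text{for every cube }Q\text{ of side }s\ge s_0.\tag{5}$$

Call a representative $a$ *$j$-steep* if some admissible $F$ with $\varphi(F)\le s_j^m/\theta$ has $|F(a)|>\delta_j$ and also has a zero in the fine cube of $a$. The next lemma is proved in Appendix H.

**Lemma 7 (Steep Points).** *For all $J$ larger than a constant depending only on $M$, the $j$-steep representatives have mass at most $CJ^{-1/2}2^{-j/2}$, where $C$ does not depend on $J$.*

Fix $J$ so that these bounds sum over $j$ to less than $1/2$. For a constant $\eta\in(0,1]$ to be chosen, put
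$$\phi_j=\eta\,\theta^{-\kappa}4^{jq}s_0^m.$$
Since $q<p$ and $\kappa<1$, we have $\phi_j\le s_j^m/\theta$. Call a representative $a$ *$j$-bad* if some admissible $F_a$ has $|F_a(a)|>s_j^2$ and $\varphi(F_a)\le\phi_j$. Let $A_j$ be the set of representatives that are $j$-bad but not $j$-steep.

For $a\in A_j$, let $B_a=\{a'\in A_j:|F_a(a')|>\delta_j\}$. No point of $B_a$ is $j$-steep, so $F_a$ has no zero in the fine cubes of these points. Thus $\mu(B_a)\le\phi_j$. By Lemma 4, there is $I\subset A_j$ with $|I|\ge\mu(A_j)/(4\phi_j)$ and $|F_a(a')|\le\delta_j$ for distinct $a,a'\in I$.

Let $I'$ be the larger of the two sign classes of $I$. By Lemma 5, it has slopes with all margins at least $s_j^2/(2M+2)$. We bound $|I'|$ in two ways.

First, Lemma 6(ii) gives $|I'|\le C\,4^{-jp}s_0^{-m}$.

Second, apply Lemma 6(iii) with $s=s_0/\sqrt{2M+2}$ and $\omega=\theta^{-1/M}$. At most $Cs_0^{-m}/\omega$ points of $I'$ have a neighbor within $s/\omega$. Each coarse cube contains at most $C\omega^m$ of the other points, and at most $\theta n_0$ coarse cubes are occupied. Therefore
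$$|I'|\le C(\omega^{-1}+\theta\omega^m)s_0^{-m}\le C\,\theta^{1/M}s_0^{-m}.$$

The geometric mean of the two bounds, with weights $(p+q)/(2p)$ and $(p-q)/(2p)$, gives $|I'|\le C\,4^{-j(p+q)/2}\theta^\kappa s_0^{-m}$. Hence
$$\mu(A_j)\le8\phi_j|I'|\le C\eta\,4^{-j(p-q)/2}.$$
Fix $\eta$ so that these bounds sum to less than $1/2$. Then some representative $a$ is not $j$-bad for any $j$.

Let $F$ be admissible with $|F(a)|>\varepsilon$. Choose $j$ with $4^j\varepsilon<|F(a)|\le4^{j+1}\varepsilon$. This level has $s_j^2<2$, because $|F(a)|\le2$. Since $a$ is not $j$-bad, $\varphi(F)>\phi_j$. Using $s_0^m=\varepsilon^p$, we obtain
$$|F(a)|^q\le4^q\,4^{jq}\varepsilon^q\le4^q\eta^{-1}\theta^\kappa\varepsilon^{q-p}\varphi(F).\qquad∎$$

### H. Proof of Lemma 7

Write $s=s_j$, and let $r=\sqrt m\,\theta^2s_0/J$ be the diameter of a fine cube. Set
$$\Lambda=\delta_j/r,\qquad k=\big\lceil\sqrt{\Lambda/s}\,\big\rceil,\qquad R=ks.$$
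Then $k\ge c\sqrt J\,2^{j/2}/\theta$, and we take $J$ large enough that $k\ge2m$. It suffices to bound the steep mass by $C/(\theta k)$.

Admissible functions are $4M$-Lipschitz, so there is no steep point unless $\Lambda\le4M$. We may therefore assume $R\le2\sqrt{\Lambda s}\le C$. We also have $R/\Lambda\le4/k$.

Call a representative $a$ *flat* if any two subgradients of $\psi$ at points of $B(a,2R)$ differ in norm by at most $\Lambda/(8\sqrt m)$.

*Points that are not flat.* Let $R'=8mR$, and let $\mathbf e_i$ be the coordinate vectors. For $y\in R\mathbb Z^m$, define
$$S(y)=\sum_{i=1}^m\big[\psi(y+R'\mathbf e_i)+\psi(y-R'\mathbf e_i)-2\psi(y)\big]\ge0.$$
Subtract from $\psi$ a supporting affine function at $y$. The result is convex and nonnegative, and it is at most $S(y)$ at the points $y\pm R'\mathbf e_i$. It is therefore at most $S(y)$ on $B(y,8\sqrt mR)$. So its subgradients on $B(y,4\sqrt mR)$ have norm at most $S(y)/(4\sqrt mR)$.

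If $y$ is a grid point nearest to $a$, then $B(a,2R)\subset B(y,4\sqrt mR)$. Thus $S(y)\ge c\Lambda R$ whenever $a$ is not flat.

Along a grid line in direction $\mathbf e_i$, the $i$-th terms of $S$ split into $8m$ telescoping sums. Each is at most $CR$, because $\psi$ is Lipschitz. At most $CR^{1-m}$ grid lines meet $[-1-R,1+R]^m$, so $\sum_yS(y)\le CR^{2-m}$ over this box. Hence at most $CR^{1-m}/\Lambda$ of its grid points have $S(y)\ge c\Lambda R$. By (5), the points that are not flat have mass at most $CR/(\theta\Lambda)\le C/(\theta k)$.

*Flat steep points.* Let $a$ be flat and $j$-steep, with witness $F=G-\psi$. Of $a$ and a zero of $F$ in its fine cube, let $x^+$ be the point with the larger value of $F$ and $x^-$ the other. Then $F(x^+)\ge0$ and $F(x^+)-F(x^-)>\Lambda r$.

Let $\xi$ be a subgradient of $G$ at $x^+$ minus a subgradient of $\psi$ at $x^+$. Convexity and flatness give
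$$F(y)\ge F(x^+)+\langle\xi,y-x^+\rangle-\frac{\Lambda}{8\sqrt m}\|y-x^+\|,\qquad y\in B(a,2R).\tag{6}$$
Taking $y=x^-$ shows that $\|\xi\|\ge7\Lambda/8$. Choose a signed coordinate vector $v$ with $\langle\xi,v\rangle\ge\|\xi\|/\sqrt m$, and call it the *direction* of $a$.

Let $Q$ be the grid cube of side $s$ that contains $a$. It also contains $x^+$, because the grids are nested. For an integer $i$ with $2m\le i\le k$, the cube $Q+isv$ lies in $B(a,2R)$. For $y$ in this cube, (6) gives
$$F(y)\ge\|\xi\|s\Big(\frac i{\sqrt m}-\sqrt m-\frac{i+\sqrt m}{7\sqrt m}\Big)>0.$$
These cubes contain no zero of $F$. Their total mass is therefore at most $\varphi(F)\le s^m/\theta$.

Now fix a direction $v$, and tile the grid of side $s$ by columns of $k$ consecutive cubes along $v$. Since $R\le C$, at most $C/(ks^m)$ columns meet $[-1,1]^m$. In each column, consider the first cube, in the order given by $v$, that contains a flat steep point with direction $v$. By (5), this cube and the next $2m-1$ cubes have mass at most $Cs^m/\theta$. By the previous paragraph, the later cubes of the column have total mass at most $s^m/\theta$.

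Summing over the columns and the $2m$ directions bounds the mass of the flat steep points by $C/(\theta k)$. ∎
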